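# Weighted Partition Facets of the Connected Facility Location Polytope

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the connected facility location polytope for complete core and assignment graphs with at least one intermediate node. Leitner, Ljubić, Salazar-González and Sinnl found two families of partition facets of this polytope. We embed both in a family of weighted inequalities, decide which members are valid, and compute the dimension of every face that they induce. For a fixed bipartition of the facilities, we then determine all the facets that contain the intersection of the known 2+3 partition facets. With $n$ facilities, $n$ customers and at most $n$ intermediate nodes, the earlier families have $n^{O(n)}$ members. The new family gives $n^{\Theta(n^2)}$ facets, which matches the total number of facets up to the constant in the exponent. One linear program of polynomial size implies all its valid members.

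*Keywords:* facets, partition inequalities, connected facility location, extended formulations

## 1. Introduction

In the *connected facility location problem* (ConFL) we are given a set $I$ of facilities, a set $J$ of customers and a set $K$ of intermediate nodes. A solution opens some facilities, assigns every customer to an open facility, and selects a tree on a subset of $I\cup K$ that contains all open facilities. The tree may also pass through closed facilities.

Formulations and exact algorithms for the problem can be found in [9, 12]. Its polytope was analyzed by Leitner, Ljubić, Salazar-González and Sinnl [13], who treated an asymmetric version in [11]. Their main results, Theorems 9 and 11 of [13], say when the *2+u* and the *2+3 partition inequalities* induce facets. To our knowledge, these families have not been generalized since. For the two underlying problems separately, large classes of facets are known [4, 5, 7].

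We replace the injective mapping in the partition inequalities by a matrix of weights, and we also put weights on the intermediate nodes. For complete graphs and $K\ne\emptyset$ we prove the following.

- An explicit linear system gives the dimension of the face induced by any valid weighted inequality (Theorem 2). The facets in Theorems 9 and 11 of [13] are special cases, and the assumption $|J|\ge|I|$ is no longer needed.
- Apart from bounds and linking constraints, every facet through the common face of the 2+3 partition facets of a given bipartition is in the new family (Theorem 3). On the subface where just one facility is open, the corresponding validity test is coNP-hard (Theorem 4).
- If $|I|=|J|=n\ge|K|$, the family contains $n^{\Theta(n^2)}$ facets, and so does the whole polytope (Theorem 5).
- A linear program of polynomial size implies all valid members of the family (Corollary 1).

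Section 2 fixes the notation. Section 3 introduces the inequalities and analyzes their faces. Section 4 proves the completeness result, and Section 5 discusses special cases and counts facets.

## 2. Notation

We follow [13]. Let $S=I\cup K$, with $|I|\ge3$, $|J|\ge3$ and $K\ne\emptyset$. Any two nodes of $S$ may be joined by an edge, and any facility may serve any customer. For $H,H'\subseteq S$, let $(H:H')$ be the set of edges with one end in $H$ and the other in $H'$, and let $E(H)=(H:H)$. A vector evaluated on a set means the sum of its entries over that set, and $\lambda^+=\max\{\lambda,0\}$.

The binary variables $x_e$, $y_s$, $z_i$ and $a_{ij}$ indicate tree edges, tree nodes, open facilities and assignments. The polytope $\mathcal P$ is the convex hull of the binary solutions of

$$\sum_{i\in I}a_{ij}=1\qquad j\in J,\tag{1}$$

$$a_{ij}\le z_i\le y_i\qquad i\in I,\ j\in J,\tag{2}$$

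$$x(E(S))=y(S)-1,\tag{3}$$

$$x(E(H))\le y(H)-y_s\qquad s\in H\subset S.\tag{4}$$

The affine hull of $\mathcal P$ is given by (1) and (3). The inequalities $x_e\ge0$ and $a_{ij}\le z_i$ induce facets [13, Corollary 1, Theorems 3 and 4].

Throughout, $I=\hat I\cup W$ is a partition into two nonempty sets, and $i_0$ is a fixed element of $\hat I$. Let $h:I\to J$ be injective. The 2+u partition inequality for $u\in K$ is

$$z(\hat I)+\sum_{i\in W}(a_{ih(i)}+y_i)+x(\hat I:K)\ge1+y_u.\tag{5}$$

The 2+3 partition inequality for a partition $K=K_1\cup K_2\cup K_3$ with $K_1\neq\emptyset$ is

$$|K_1|\Big(z(\hat I)+\sum_{i\in W}(a_{ih(i)}+y_i)\Big)+x(\hat I\cup K:K_1\cup K_2)+x(W:K_2)\ge|K_1|+y(K_1\cup K_2).\tag{6}$$

Both induce facets exactly when $|W|\ge2$ [13, Theorems 9 and 11].

To *hang* $s$ on $s'$ means to add the node $s$ and the edge $ss'$ to a solution. A facility added by hanging it, or by subdividing an edge, is closed.

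## 3. Weighted partition inequalities

Partition $K$ into nonempty *clusters* $L_t$, $t\in T$, and choose a *head* $u_t\in L_t$ in each. A *weight system* is a triple $\omega=(w,g,p)$ with

$$w\in\mathbb R_{\ge0}^{W\times J},\qquad g\in\mathbb R_{\ge0}^{W\times T},\qquad p\in\mathbb R_{\ge0}^{T},$$

such that all rows of $w$ have the same sum $\sigma$ and every column of $w$ contains a zero. We set $w_{ij}=g_{it}=0$ for $i\in\hat I$. For $i,i'\in W$ and $t\in T$, let

$$d(i,i')=\sum_{j\in J}(w_{ij}-w_{i'j})^+=\sigma-\sum_{j\in J}\min\{w_{ij},w_{i'j}\},\qquad b_t=p_t-\max_{i\in W}g_{it}.$$

Thus $d$ is half the $\ell_1$-distance between two rows of $w$. Define node and edge coefficients by

$$\beta_s=\begin{cases}\sum_t g_{st}&s\in I,\\-p_t&s=u_t,\\-b_t&s\in L_t\setminus\{u_t\},\end{cases}$$

$$\alpha_e=\begin{cases}0&e\in(\hat I:I),\\ d(i,i')-\sum_t\min\{g_{it},g_{i't}\}&e=ii'\in E(W),\\ p_t-g_{it}&e=ik,\ i\in I,\ k\in L_t,\\ b_t&e\in E(L_t),\\ \max\{p_t,p_{t'}\}&e\in(L_t:L_{t'}),\ t\ne t'.\end{cases}$$

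The *weighted partition inequality* of $\omega$ is

$$\pi_\omega:=\alpha x+\beta y+\sigma z(\hat I)+\sum_{i\in W}\sum_{j\in J}w_{ij}a_{ij}\ \ge\ \sigma.\tag{7}$$

The coefficients on $E(W)$ correct for pairwise overlaps along the edges of a tree, in the spirit of Hunter's bound [10]. We call $\omega$ *admissible* if, for all distinct $i,i'\in W$ and all $t\in T$,

$$\alpha_{ii'}\le0\qquad\text{and}\qquad\alpha_{ii'}\le p_t-\min\{g_{it},g_{i't}\}.\tag{8}$$

To recover (5) and (6), take $\rho>0$ and a partition $T=T_1\cup T_2\cup T_3$ with $T_1\ne\emptyset$. Put $p_t=\rho/|T_1|$ for $t\in T_1\cup T_2$, put $g_{it}=\rho/|T_1|$ for $i\in W$ and $t\in T_1$, and set the other entries of $p$ and $g$ to zero. We call such a weight system *$\rho$-uniform*; the matrix $w$ is unrestricted. Now let $|W|\ge2$, and let $w_{ih(i)}=\sigma=\rho$ be the only nonzero entries of $w$. A single cluster with head $u$ and $\rho=1$ gives (5). Singleton clusters with $T_l=K_l$ and $\rho=|K_1|$ give (6).

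The proofs use two kinds of solutions. Let $X\subseteq I$ be a single facility, or a pair not contained in $\hat I$. A *standard solution* $M(X)$ is built as follows:

- open the facilities of $X$, and join them by an edge if there are two;
- assign each customer $j$ to some $i\in X$ that minimizes $w_{ij}$;
- hang each head $u_t$ on some $i\in X$ that maximizes $g_{it}$.

Ties may be broken arbitrarily. We write $M(i)$ and $M(i,i')$.

A *base solution* contains no nodes of $K$ other than heads and has one of two forms.

- **(B1)** It contains no node of $W$, it has exactly one open facility, and every head in it is a leaf.
- **(B2)** It contains exactly one node $i$ of $W$, and it contains all heads as leaves adjacent to $i$. Either $i$ is the only open facility, or exactly one facility of $\hat I$ is open and that facility serves all customers. In the second case $i$ may be open or closed.

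Base solutions do not depend on $\omega$. Each $M(i)$ is a base solution.

**Lemma 1.** *For every weight system, admissible or not, all standard and base solutions satisfy (7) with equality.*

*Proof.* A head hanging on $i$ contributes $\alpha_{iu_t}+\beta_{u_t}=-g_{it}$. If the solution has at most one node of $W$, it follows that $\alpha x+\beta y=0$, and the remaining terms of $\pi_\omega$ add up to $\sigma$. In $M(i,i')$ with $i,i'\in W$ we have

$$\alpha x+\beta y=\alpha_{ii'}+\sum_t\big(g_{it}+g_{i't}-\max\{g_{it},g_{i't}\}\big)=d(i,i'),$$

and the customers contribute $\sigma-d(i,i')$. $\square$

### 3.1. Validity

We prove validity on a relaxation of $\mathcal P$ built from the usual directed cut model [8, 9]. Let $\delta^-(H)$ be the set of arcs $(s,s')$ with $s\in S\setminus H$ and $s'\in H$. For $r\in I$, let $\mathcal Q_r$ consist of the points $(x,y,z,a)$ in the unit cube that satisfy (1), (2) and $z_r=1$, and for which there is an arc vector $f\ge0$ with

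$$f_{ss'}+f_{s's}=x_{ss'},\qquad f(\delta^-(r))=0,\qquad f(\delta^-(s))=y_s\quad(s\ne r),\tag{9}$$

$$f(\delta^-(H))\ge y_s,\qquad f(\delta^-(H))\ge\sum_{i\in H\cap I}a_{ij}\qquad(s\in H\subseteq S\setminus\{r\},\ j\in J).\tag{10}$$

Let $\mathcal Q=\operatorname{conv}\bigcup_{r\in I}\mathcal Q_r$. Directing the tree of a solution away from an open facility shows that $\mathcal P\subseteq\mathcal Q$.

**Theorem 1.** *For a weight system $\omega$, the following are equivalent: (a) inequality (7) is valid for $\mathcal P$; (b) $\omega$ is admissible; (c) inequality (7) is valid for $\mathcal Q$.*

*Proof.* Clearly (c) implies (a). Assume (a) and let $i,i'\in W$ be distinct. We modify $M(i,i')$ in two ways, which we call *detours*.

- Subdivide $ii'$ by $i_0$. This changes $\pi_\omega$ by $-\alpha_{ii'}$.
- Suppose that $u_t$ hangs on $i$, so that $g_{it}\ge g_{i't}$, and replace $ii'$ by $u_ti'$. This changes $\pi_\omega$ by $p_t-g_{i't}-\alpha_{ii'}$.

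By Lemma 1 both changes are nonnegative, which is (b).

Assume (b) and take a point of $\mathcal Q_r$. We construct node potentials, as is done in dual ascent [15]. Put $q_t=p_t-b_t=\max_i g_{it}$. Give the arc $(s,s')$ the length

$$\ell(s,s')=\begin{cases}\alpha_{ss'}+\beta_{s'}&s'\in I,\\ \alpha_{ss'}-b_t&s'\in L_t.\end{cases}$$

By (9) and $y_r=1$,

$$\alpha x+\beta y=\beta_r+\sum_{(s,s')}\ell(s,s')f_{ss'}-\sum_tq_ty_{u_t}.\tag{11}$$

For $j\in J$ and $t\in T$ define

$$\phi_j(s)=\begin{cases}(w_{rj}-w_{sj})^+&s\in W,\\0&\text{otherwise},\end{cases}\qquad \phi_t(s)=\begin{cases}(g_{st}-g_{rt})^+&s\in I,\\q_t-g_{rt}&s\in L_t,\\0&\text{otherwise}.\end{cases}$$

These potentials are nonnegative and vanish on $\hat I\cup\{r\}$. For $i\in W\setminus\{r\}$ we have

$$\sum_{v\in J\cup T}\phi_v(i)=\alpha_{ri}+\beta_i.$$

Moreover, (8) holds for the pair $r,i$, trivially so if $r\in\hat I$.

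Let $\Lambda(s,s')=\sum_{v\in J\cup T}(\phi_v(s')-\phi_v(s))^+$. We claim that $\Lambda\le\ell$ on every arc $(s,s')$ with $s'\ne r$.

1. Let $s'\in\hat I$. Then $\Lambda=0$, and $\ell$ is $0$ or some $p_t$.
2. Let $s'\in L_t$. Only $\phi_t$ can contribute to $\Lambda$.
   - If $s\in L_t$, then $\Lambda=\ell=0$.
   - If $s\in I$, then $\Lambda=q_t-\max\{g_{st},g_{rt}\}\le q_t-g_{st}=\ell$.
   - If $s$ is in another cluster, then $\Lambda\le q_t\le\ell$.
3. Let $s'=i\in W$.
   - If $s\in\hat I$, then $\Lambda=\alpha_{ri}+\beta_i\le\beta_i=\ell$ by (8).
   - If $s\in W$, then $\Lambda\le\sum_j(w_{sj}-w_{ij})^++\sum_t(g_{it}-g_{st})^+=\ell$.
   - If $s\in L_t$, then $\phi_t(s)\ge\phi_t(i)$. By (8),
   $$\Lambda=\alpha_{ri}+\beta_i-g_{it}+\min\{g_{it},g_{rt}\}\le p_t-g_{it}+\beta_i=\ell.$$

The claim and (10) give

$$\sum_{(s,s')}\ell(s,s')f_{ss'}\ge\sum_{v\in J\cup T}\int_0^\infty f\big(\delta^-(\{s:\phi_v(s)>\theta\})\big)\,d\theta\ge\sum_t(q_t-g_{rt})y_{u_t}+\sum_j\sum_{i\in W}\phi_j(i)a_{ij}.$$

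Since $\beta_r=\sum_tg_{rt}$ and $y_{u_t}\le1$, equation (11) yields

$$\alpha x+\beta y\ge\sum_j\sum_{i\in W}\phi_j(i)a_{ij}\ge0.$$

If $r\in\hat I$, then $z(\hat I)\ge1$ and (7) follows. If $r\in W$, then $w_{ij}+\phi_j(i)\ge w_{rj}$ for $i\in W$. Hence, by (1) and (2),

$$\pi_\omega\ge\sum_jw_{rj}\Big(z(\hat I)+\sum_{i\in W}a_{ij}\Big)\ge\sum_jw_{rj}=\sigma.\qquad\square$$

**Corollary 1.** *The relaxation $\mathcal Q$ has an extended formulation with $O(|I||S|^2(|S|+|J|))$ variables and constraints. It implies (7) for every bipartition, every choice of clusters and heads, and every admissible weight system.*

*Proof.* By the max-flow min-cut theorem, (10) can be replaced by one flow from $r$ for each node and each customer, with capacities $f$. The convex hull of a union of polytopes has an extended formulation whose size is linear in the total size of their formulations [1]. The second statement is Theorem 1. $\square$

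### 3.2. Dimension of the faces

Let $\omega$ be admissible. Consider real arrays $\bar\omega=(\bar w,\bar g,\bar p)$ of the same shape, subject to the following conditions.

- **(D1)** In each column of $w$, in each column of $g$, and in the vector $p$, a zero entry has barred value zero and equal entries have equal barred values.
- **(D2)** All rows of $\bar w$ have the same sum $\bar\sigma$.

For small $|\varepsilon|$, the triple $\omega+\varepsilon\bar\omega$ is then a weight system, and each vector named in (D1) is ordered as in $\omega$. Its data are therefore $d+\varepsilon\bar d$, $b+\varepsilon\bar b$, $\alpha+\varepsilon\bar\alpha$ and $\beta+\varepsilon\bar\beta$, with barred terms that are linear in $\bar\omega$. They are obtained by resolving each maximum, minimum and positive part as it is resolved at $\omega$. For example,

$$\bar d(i,i')=\sum_{j:\,w_{ij}>w_{i'j}}(\bar w_{ij}-\bar w_{i'j}).$$

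The last condition keeps the equalities in (8).

- **(D3)** Let $i,i'\in W$ be distinct. If $\alpha_{ii'}=0$, then $\bar\alpha_{ii'}=0$. If $g_{it}\ge g_{i't}$ and $\alpha_{ii'}=p_t-g_{i't}$, then $\bar\alpha_{ii'}=\bar p_t-\bar g_{i't}$.

Let $D(\omega)$ be the solution space of (D1)–(D3). It contains $\omega$, and its dimension can be computed in polynomial time. We call $\omega$ *rigid* if $\omega\ne0$ and $D(\omega)=\mathbb R\omega$.

As in [13], we compare tight solutions in order to determine the coefficients of an equation

$$\tilde\alpha x+\tilde\beta y+\tilde\gamma z+\tilde\delta a=\tilde\sigma.\tag{12}$$

**Lemma 2.** *Suppose that (12) holds for all base solutions and that $\tilde\beta_{i_0}=0$. Put $\bar p_t=-\tilde\beta_{u_t}$ and $\bar g_{it}=\bar p_t-\tilde\alpha_{iu_t}$ for $i\in I$ and $t\in T$. Then $\tilde\alpha$ vanishes on $(\hat I:I)$, and:*

*(a) for $i\in\hat I$ we have $\tilde\beta_i=0$, $\bar g_{it}=0$ and $\tilde\gamma_i+\sum_j\tilde\delta_{ij}=\tilde\sigma$;*

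*(b) for $i\in W$ we have $\tilde\gamma_i=0$, $\tilde\beta_i=\sum_t\bar g_{it}$ and $\sum_j\tilde\delta_{ij}=\tilde\sigma$.*

*Proof.* Let $i\in\hat I$. The solution whose tree is the single node $i$ is a base solution. It remains one if we hang on $i$ a node $s$ that is a head or belongs to $\hat I$. Hence $\tilde\alpha_{is}=-\tilde\beta_s$. For heads this says $\bar g_{it}=0$. For $s\in\hat I$, symmetry gives $\tilde\beta_s=\tilde\beta_i$, so $\tilde\beta$ vanishes on $\hat I$ and $\tilde\alpha$ vanishes on $E(\hat I)$. Evaluating the single-node solution completes (a).

Let $i\in W$ and $i'\in\hat I$. Hanging $i'$ on $i$ in $M(i)$ gives $\tilde\alpha_{ii'}=0$. Now open $i'$ and assign all customers to it. The result is a base solution whether $i$ is open or closed, so $\tilde\gamma_i=0$. Comparing it with the single-node solution at $i'$ gives $\tilde\beta_i=\sum_t\bar g_{it}$. Evaluating $M(i)$ completes (b). $\square$

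**Theorem 2.** *Let $\omega$ be admissible, and let $\mathcal F$ be the face of $\mathcal P$ induced by (7). Then*

$$\dim\mathcal F=\dim\mathcal P-\dim D(\omega).$$

*In particular, (7) induces a facet if and only if $\omega$ is rigid.*

*Proof.* The face is nonempty by Lemma 1. Let $V$ be the space of equations (12) that hold on $\mathcal F$ and have $\tilde\beta_{i_0}=0$ and $\tilde\delta_{i_0j}=0$ for all $j$. Every equation is brought to this form by adding a unique combination of (1) and (3). Thus $\dim V=\dim\mathcal P-\dim\mathcal F$.

Let $\bar\omega\in D(\omega)$. For small $\varepsilon>0$, both $\omega\pm\varepsilon\bar\omega$ are admissible. Their inequalities are valid and have average (7), so both are tight on $\mathcal F$. Hence

$$\bar\alpha x+\bar\beta y+\bar\sigma z(\hat I)+\sum_{i\in W}\sum_j\bar w_{ij}a_{ij}=\bar\sigma\tag{13}$$

belongs to $V$. This defines a linear map $D(\omega)\to V$. It is injective because $\bar w$, $\bar p$ and $\bar g$ can be read off from the coefficients.

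To show that the map is onto, take an equation (12) in $V$. Define $\bar p$ and $\bar g$ as in Lemma 2, and put $\bar w_{ij}=\tilde\delta_{ij}$ for $i\in W$. By that lemma, (D2) holds with $\bar\sigma=\tilde\sigma$. Each modification below leaves $\pi_\omega$ unchanged, so it stays in $\mathcal F$.

**T2a** *Condition (D1) for $w$, and $\tilde\delta_{i'j}=0$, $\tilde\gamma_{i'}=\bar\sigma$ for $i'\in\hat I$.*

Let $i\in W$ and $i'\in I\setminus\{i\}$ satisfy $w_{ij}=w_{i'j}$. In $M(i,i')$ customer $j$ may use either facility, so $\tilde\delta_{ij}=\tilde\delta_{i'j}$. The choices $i'\in W$ and $i'=i_0$ give (D1) for $w$. Every column of $w$ has a zero, so $\tilde\delta_{i'j}=0$ for all $i'\in\hat I$. Lemma 2(a) then gives $\tilde\gamma_{i'}=\bar\sigma$.

**T2b** *Condition (D1) for $g$.*

If $i\in W$, $i'\in I\setminus\{i\}$ and $g_{it}=g_{i't}$, then $u_t$ may hang on either facility in $M(i,i')$. Hence $\bar g_{it}=\bar g_{i't}$. The case $i'=i_0$ covers the zero entries.

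**T2c** *For $k\in L_t\setminus\{u_t\}$ we have $\tilde\alpha_{ik}=\bar p_t-\bar g_{it}$ for all $i\in I$, and $\tilde\beta_k=-\bar b_t$. Also, $\tilde\alpha_e=\bar b_t$ on $E(L_t)$.*

In $M(i)$, hanging $k$ on $u_t$ gives $\tilde\alpha_{ku_t}=-\tilde\beta_k$. Subdividing $iu_t$ by $k$ instead then gives $\tilde\alpha_{ik}=\tilde\alpha_{iu_t}$. If $i\in W$ maximizes $g_{it}$, we may also hang $k$ on $i$, so $\tilde\beta_k=-(\bar p_t-\bar g_{it})=-\bar b_t$. If $k'$ is a third node of $L_t$, hang $k'$ on $u_t$ and then $k$ on $k'$. This gives $\tilde\alpha_{kk'}=\bar b_t$.

**T2d** *If $t\ne t'$ and $p_t\ge p_{t'}$, then $\tilde\alpha_e=\bar p_t$ on $(L_t:L_{t'})$. Condition (D1) holds for $p$.*

Let $k\in L_t$ and $k'\in L_{t'}$. In $M(i_0)$, make both nodes adjacent to $i_0$, subdividing as in (T2c) if necessary. Replacing $i_0k$ by $k'k$ gives $\tilde\alpha_{kk'}=\bar p_t$. In particular, $p_t=p_{t'}$ implies $\bar p_t=\bar p_{t'}$. If $p_t=0$, hang $i_0$ on $u_t$ in $M(i)$ for some $i\in W$. This gives $\bar p_t=0$.

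**T2e** *$\tilde\alpha_e=\bar\alpha_e$ on $E(W)$.*

Now (D1) and (D2) hold, so (13) is defined. It agrees with (12) except possibly on $E(W)$. For distinct $i,i'\in W$, the solution $M(i,i')$ is also standard for $\omega+\varepsilon\bar\omega$ when $\varepsilon$ is small. By Lemma 1 it satisfies (13). Its only edge in $E(W)$ is $ii'$, so $\tilde\alpha_{ii'}=\bar\alpha_{ii'}$.

**T2f** *Condition (D3).*

If an inequality in (8) is tight, the corresponding detour lies in $\mathcal F$. Comparing it with $M(i,i')$ gives $\bar\alpha_{ii'}=0$ for the first detour and $\bar\alpha_{ii'}=\bar p_t-\bar g_{i't}$ for the second.

Thus $\bar\omega\in D(\omega)$, and its image is (12). $\square$

## 4. Facets through the common face of the 2+3 partition inequalities

In this section all clusters are singletons, and we identify $T$ with $K$. Let $\mathcal B(\hat I)$ be the convex hull of the base solutions.

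**Lemma 3.** *If $|W|\ge2$ and $|J|\ge|I|$, then $\mathcal B(\hat I)$ is the intersection of the facets (6), taken over all $h$ and all $K_1,K_2,K_3$.*

*Proof.* Base solutions lie on these facets by Lemma 1. Conversely, take a solution that lies on all of them. The choice $K_1=\{k\}$, $K_2=\emptyset$ gives

$$z(\hat I)+y(W)+\sum_{i\in W}a_{ih(i)}+\big[x(\hat I\cup K:\{k\})+1-y_k\big]=2$$

for all $k$ and $h$. Since $|J|>|W|$, for $i\in W$ and distinct $j,j'\in J$ there are two injective mappings that agree on $W\setminus\{i\}$ and send $i$ to $j$ and to $j'$. Hence a facility of $W$ serves all customers or none.

If $y(W)=0$, then $z(\hat I)$ and the bracket are both at least one. Both therefore equal one, which gives (B1). If $y(W)\ge1$, note that $z(\hat I)+\sum_{i\in W}a_{ih(i)}\ge1$ and that the bracket is nonnegative. All three bounds must be tight, which gives (B2). $\square$

The next theorem does not need the cardinality assumptions of Lemma 3.

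**Theorem 3.** *An inequality is valid for $\mathcal P$ and tight on $\mathcal B(\hat I)$ if and only if, up to equations (1) and (3), it is the sum of an inequality (7) with singleton clusters and admissible weights, and of nonnegative multiples of*

$$x_e\ge0\quad(e\in E(W)\cup E(K)),\qquad z_i-a_{ij}\ge0\quad(i\in\hat I,\ j\in J).\tag{14}$$

*The facets of $\mathcal P$ containing $\mathcal B(\hat I)$ are exactly those induced by (14) and by (7) with singleton clusters and rigid admissible weights.*

*Proof.* Sufficiency follows from Theorem 1 and Lemma 1, since (14) is tight on base solutions.

For necessity, write the inequality as (12) with $\ge$ in place of $=$. Use (3) and (1) to arrange that $\tilde\beta_{i_0}=0$ and $\min_{i\in W}\tilde\delta_{ij}=0$ for every $j$. Let $g$ and $p$ be the arrays $\bar g$ and $\bar p$ of Lemma 2, and put $w_{ij}=\tilde\delta_{ij}$ for $i\in W$. No modification of a base solution can decrease the left-hand side. We use four modifications.

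- Deleting the leaf $k$ from $M(i)$, $i\in W$, gives $g_{ik}\ge0$.
- Hanging $i_0$ on $k$ in $M(i)$, $i\in W$, gives $p_k\ge0$.
- Moving the leaf $k$ from $i_0$ to $k'$ in $M(i_0)$ gives $\tilde\alpha_{kk'}\ge p_k$. By symmetry, $\tilde\alpha_{kk'}\ge\max\{p_k,p_{k'}\}$.
- Given $i'\in\hat I$ and $j\in J$, choose $i\in W$ with $w_{ij}=0$, and take a solution (B2) in which $i$ and $i'$ are open. Reassigning $j$ to $i$ gives $\tilde\delta_{i'j}\le0$.

By Lemma 2, $\omega=(w,g,p)$ is therefore a weight system with $\sigma=\tilde\sigma$, and the given inequality reads

$$\pi_\omega+\sum_{e\in E(W)\cup E(K)}(\tilde\alpha_e-\alpha_e)x_e+\sum_{i\in\hat I}\sum_j(-\tilde\delta_{ij})(z_i-a_{ij})\ge\sigma.$$

For distinct $i,i'\in W$, evaluating it on $M(i,i')$ gives $\tilde\alpha_{ii'}\ge\alpha_{ii'}$ by Lemma 1. Hence all multipliers are nonnegative. Both sums vanish on the detours of $M(i,i')$, so the detours satisfy (7). As in the proof of Theorem 1, this means that $\omega$ is admissible.

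Finally, if a sum of valid inequalities induces a facet, one of the summands induces the same facet. The last statement now follows from Theorem 2. $\square$

The decomposition is read off from the coefficients. Thus validity can be tested in polynomial time for inequalities that are tight on $\mathcal B(\hat I)$. Unless P = NP, this does not extend to the subface on which $z(I)=1$.

**Theorem 4.** *It is coNP-hard to decide whether an inequality that is tight on all base solutions with $z(I)=1$ is valid for $\mathcal P$, even if $|\hat I|=|K|=1$.*

*Proof.* Take an instance of exact cover by 3-sets, with ground set $J$ of size $3m$, $m\ge4$, and family of triples $\mathcal C$. Let $K=\{k\}$, $\hat I=\{i_0\}$ and $W=\{v\}\cup\mathcal C\cup\{i_j:j\in J\}$. Call the nodes $i_j$ *elements*, and let $I'$ be the set of the other facilities.

Put $\theta=m-\frac12$ and $N=3m\theta$. For $C\in\mathcal C$ and $j\in C$, let $\mu_{vC}=2$ and $\mu_{Ci_j}=\theta-1$, and call these edges *cheap*. Let $\mu_e=N$ on the rest of $E(W)$. Define

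$$\Psi=\theta\Big(1-\sum_ja_{i_jj}\Big)+\sum_{i\in I'}\Big(N\sum_j(z_i-a_{ij})-\theta z_i\Big),$$

and consider the inequality

$$N\big[y(W)-x(E(W))+x_{i_0k}-y_k\big]+\sum_{e\in E(W)}\mu_ex_e+\Psi\ge0.$$

Its three terms vanish on base solutions with $z(I)=1$.

In every solution the bracket is a nonnegative integer and $\Psi>-N$. Moreover, $\Psi\ge0$ whenever a facility of $I'$ is open. A violating solution therefore opens only elements, and its restriction to $W$ is a tree $F$ of cheap edges. If $F$ has $\nu$ elements, its *profit* $\theta\nu-\mu(F)$ exceeds $\theta$. Conversely, such a tree gives a violating solution: hang $k$ on it, open its elements, and assign $j$ to $i_j$ whenever possible.

An exact cover gives a tree of profit $m>\theta$. Now let $F$ have profit greater than $\theta$. It is not a single element, so we can root it at $v$ if $v\in F$, and at a triple otherwise. Each element, together with its parent edge, earns $1$. Each triple other than the root pays at least $2$ for its parent edge.

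If $v\notin F$, only the root can have three children, and the profit is at most $3<\theta$. Hence $v\in F$, and the profit is at most the number of triples with three children. There must be $m$ such triples, and they form an exact cover. $\square$

## 5. Special cases and the number of facets

For a $\rho$-uniform weight system we have $\alpha_{ii'}=d(i,i')-\rho$. It is admissible exactly when $d(i,i')\le\rho$ for all $i,i'\in W$. Call a pair *diametral* if equality holds.

**Corollary 2.** *An admissible $\rho$-uniform weight system induces a facet if and only if a diametral pair exists and $\bar w=0$ is the only matrix that satisfies (D1), (D2) and $\bar d(i,i')=0$ for all diametral pairs.*

*Proof.* Without a diametral pair, (D3) is void, so $(0,g,0)$ and $(0,0,p)$ are independent elements of $D(\omega)$.

With a diametral pair, (D1) and (D3) give $\bar g_{it}=\bar p_t$ for $i\in W$ and $t\in T_1$. By (D1), the pair $(\bar g,\bar p)$ is then a multiple of $(g,p)$. Subtracting that multiple of $\omega$ leaves a triple $(\bar w,0,0)$. For such a triple, (D3) says exactly that $\bar d$ vanishes on diametral pairs. $\square$

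For each column $j$ of $w$ and each distinct positive value $\theta$ in it, call $\{i\in W:w_{ij}\ge\theta\}$ a *level set*. A set that arises in several columns is listed once for each of them.

**Corollary 3.** *Every $\rho$-uniform weight system with $\rho=\sigma$ is admissible. It induces a facet if and only if two rows of $w$ have disjoint supports and the incidence vectors of the level sets are linearly independent.*

*Proof.* We have $d(i,i')\le\sigma$, with equality exactly for disjoint supports. For such a pair, $\bar d(i,i')=\bar\sigma$. A column of $\bar w$ satisfies (D1) exactly when it is a linear combination of the incidence vectors of the level sets of that column, and this combination is unique. Hence the matrices $\bar w$ that satisfy (D1) and have zero row sums correspond to the linear dependencies among all level sets. Apply Corollary 2. $\square$

Two cases are worth recording.

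1. Let $h:W\to J$ be any nonconstant mapping, and put $w_{ih(i)}=\sigma$. The level sets are the nonempty fibers of $h$. Thus (5) and (6) induce facets for every such $h$, once $\sigma\sum_jx(E(h^{-1}(j)))$ is subtracted from the left-hand side. Here $\sigma=1$ in (5) and $\sigma=|K_1|$ in (6). For injective $h$ the correction vanishes, and we obtain the facets of [13, Theorems 9 and 11].
2. A *minimal balanced collection* [14] is a family of subsets of $W$ whose incidence vectors are linearly independent and have the all-ones vector as a positive combination. Take one that has at most $|J|$ members and in which some two facilities lie in no common member. Its weighted incidence vectors, used as the nonzero columns of $w$, give a facet.

Allowing $\rho<\sigma$ gives the count announced in the introduction. For comparison, if $|I|=|J|=n\ge|K|$, there are at most $2^{O(n)}n!$ inequalities (5) and (6).

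**Theorem 5.** *Let $|I|=|J|=n$ and $1\le|K|\le n$. As $n\to\infty$, inequalities (7) induce at least $n^{(1/12-o(1))n^2}$ distinct facets, and $\mathcal P$ has $n^{\Theta(n^2)}$ facets in total.*

*Proof.* A 0/1-polytope of sufficiently large dimension $N$ has at most $30(N-2)!$ facets [6]. This applies to $\mathcal P$ after a coordinate projection that is bijective on its affine hull. Since $\dim\mathcal P=O(n^2)$, the upper bound follows.

For the lower bound, let $n\ge12$ and $\hat I=\{i_0\}$. Put

$$m=\lfloor n/6\rfloor,\qquad \rho=m(m+2),\qquad \sigma=\rho+m.$$

Fix $\rho$-uniform arrays $g$ and $p$ on singleton clusters. Choose disjoint sets $A,B\subset J$ with $|A|=m+1$ and $|B|=m+3$, and two further customers $j_0,j_1$. Define $w$ by the following table, in which all unspecified entries are zero.

| Row | $j_0$ | Columns in $A$ | Columns in $B$ | $j_1$ |
|---|---|---|---|---|
| $R_j$, $j\in A$ | $m$ | $\rho$ in column $j$ | $0$ | $0$ |
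| $R_j$, $j\in B$ | $m$ | $0$ | $m$ in all columns but $j$ | $0$ |
| $R'_\xi$, $\xi=1,\dots,m$ | $m-\xi$ | $\xi$ in all columns | $m$ in the first $m+2-\xi$ columns | $0$ |
| $n-3m-5$ free rows | $m$ | any entries from $\{1,\dots,m\}$ | $0$ | $\rho$ minus the sum on $A$ |

There are $n-1$ rows. They are nonnegative and have sum $\sigma$, and every column contains a zero.

Call $\sum_j\min\{w_{ij},w_{i'j}\}$ the *overlap* of two rows. Admissibility means that all overlaps are at least $m$, and a pair is diametral when its overlap equals $m$.

- Two rows that are not of type $R'$ overlap by $m$ in column $j_0$. For $R_j$ and $R_{j'}$ with distinct $j,j'\in A$, this is their whole overlap.
- The rows $R'_\xi$ and $R_j$, $j\in A$, overlap by exactly $(m-\xi)+\xi=m$.
- The row $R'_\xi$ has entry $m$ in the first two columns of $B$. It therefore overlaps by at least $m$ with each $R_j$, $j\in B$, and with each other row of type $R'$.
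- The row $R'_\xi$ overlaps each free row by at least $m+1$ on $A$.

So the weight system is admissible and has diametral pairs. Let $\bar w$ satisfy the conditions of Corollary 2, and let $\eta$ be its common value on the entries $m$ of column $j_0$.

**T5a** For distinct $j,j'\in A$ we have $0=\bar d(R_j,R_{j'})=\bar w_{R_j,j}$. Hence $\bar\sigma=\eta$.

**T5b** For $j\in B$, let $\lambda_j$ be the value of $\bar w$ on the positive entries of column $j$. The row sum of $R_j$ gives $\sum_{j'\in B\setminus\{j\}}\lambda_{j'}=0$ for every $j\in B$. Thus all $\lambda_j$ vanish.

**T5c** Put $\theta_\xi=\eta-\bar w_{R'_\xi,j_0}$. For $j\in A$, the equation $\bar d(R_j,R'_\xi)=0$ gives $\bar w_{R'_\xi,j}=\theta_\xi$. The row sum of $R'_\xi$ is then $\eta+m\theta_\xi$, so $\theta_\xi=0$. Since $w_{R'_m,j_0}=0$, we also have $\eta=\theta_m=0$.

**T5d** Each entry of a free row on $A$ equals the entry of some $R'_\xi$ in the same column. Its barred value is zero by (D1). The row sum then forces the barred value in column $j_1$ to be zero.

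Hence $\bar w=0$, and every choice of the free rows gives a facet. All these inequalities have zero coefficients on $y_{i_0}$ and on every $a_{i_0j}$, and they have the same positive right-hand side. Different choices therefore give different facets. The number of choices is

$$m^{(m+1)(n-3m-5)}=n^{(1/12-o(1))n^2}.\qquad\square$$

It is known that 0/1-polytopes of dimension $N$ can have $N^{\Omega(N)}$ facets [2, 3]. Theorem 5 shows that $\mathcal P$ is such a polytope. Its proof finds this many facets through a single face $\mathcal B(\hat I)$, all of them valid for the compact relaxation $\mathcal Q$.

## 6. Conclusions

The partition facets of [13] belong to a weighted family in which validity and the dimension of every face are decided by explicit conditions. Together with bounds and linking constraints, this family describes $\mathcal P$ completely around the common face of the 2+3 partition facets of a given bipartition. For $|I|=|J|=n\ge|K|\ge1$ it attains the growth rate $n^{\Theta(n^2)}$ of the total number of facets. We have not tested the inequalities, or the relaxation $\mathcal Q$ that implies them, in a branch-and-cut algorithm such as that of [12].
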